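# Three Laws of Layer Alignment in a Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Ziyin identified alignment and rescaling as mechanisms of feature learning, and proposed looking for algorithms that give more alignment with less rescaling. We ask how much alignment an optimizer can obtain at all, and prove three laws for linear networks. (1) In their two-layer model, the final alignment is exactly the same under every schedule of layer-wise learning rates. (2) From Gaussian initialization, no memoryless continuous-time optimizer exceeds this value, up to an explicit error that is $O(\log d/d)$ at width $d$ in ordinary training. The class includes the small-step limits of Adam and Muon. (3) At any depth and on any dataset, alignment forces a weighted geometric mean of the layer norms to grow by at least an explicit amount. From depth three on, this price is exact for every alignment profile, and paying it gives nearly perfect alignment even under the NTK scaling. We also bound sharply the extra alignment that finite steps can produce.

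## 1 Introduction

Xu and Ziyin (2025) solved gradient flow for the network $f=\gamma u^\top w$ with one-dimensional data, for any width, initialization and pair of learning rates. Their solution shows two effects that occur together. The cosine $\zeta$ between the layers increases, and the norms of the layers grow. They argue that the first effect is the useful one, and suggest designing algorithms that separate it from the second.

This suggestion presumes that the two effects can be separated. One could vary the learning rates over time, normalize the gradient, take its sign, or orthogonalize it. Such changes generally destroy the balance laws on which exact solutions rest, so it is unclear whether anything limits them. We therefore ask: *how much alignment can an optimizer obtain, and what is the least rescaling that it must accept?* Our results are the following.

- We find all conservation laws of a linear network of constant hidden width that survive arbitrary layer-wise schedules. In the model of Xu and Ziyin, they determine $\zeta$ from the output alone.
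- We show that the two-layer law becomes an inequality for every memoryless optimizer. Gradient flow attains the resulting ceiling on alignment.
- For deep networks, we compute the minimal rescaling needed for any alignment profile, with a finite-width lower bound and an asymptotically matching construction.
- We show that finite steps can break the two-layer ceiling, but only in proportion to the quadratic variation of the output.

Section 2 reviews earlier work. Section 3 states the three laws, and Section 4 derives a phase diagram for alignment. All proofs are in Appendix A.

## 2 Related Work

**Conservation laws.** With constant learning rates, gradient flow conserves the imbalance between adjacent layers (Arora et al., 2018; Du et al., 2018). Marcotte et al. (2023) prove that these laws are complete for two layers, and we use their Lie-algebraic viewpoint. Zhang and Peyré (2026) use the conserved spectrum of the signed weight covariance, which includes our determinant when the rates are fixed. Momentum and finite steps are treated by Marcotte et al. (2024) and in arXiv:2612.47272. These works concern equalities for specified algorithms. Our main results are inequalities that hold across a whole class of algorithms.

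**Alignment.** Kunin et al. (2024) relate feature learning to imbalance and layer-wise rates, and Everett et al. (2024) measure alignment under several optimizers. Finite steps (Lewkowycz et al., 2020; Beneventano and Woodworth, 2025), minibatch noise (Ziyin et al., 2023) and momentum (Papazov et al., 2024) are known to erode the influence of the initialization. We know of no earlier upper bound on alignment that is uniform over optimizers.

**Volume and entropy.** Our change-of-variables lemma is standard. It underlies the equality of Jarzynski (1997), and Clerico et al. (2022) use it to bound the generalization error of gradient flow. Goldt and Seifert (2017) and Tsipory et al. (2026) apply second-law arguments to other questions about learning. Our two-layer quantity is the analogue of the emittance of a particle beam, whose relation to entropy is classical (Lawson et al., 1973). The matching construction uses the shear decomposition of Andersén (1990) and a standard cube-swapping argument (see Brenier and Gangbo, 2003).

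## 3 Three Laws of Alignment

### 3.1 Problem Setting and Solution

Consider the network
$$F=\gamma W_L\cdots W_1\in\mathbb R^{m\times n},\qquad L\ge2,\quad\gamma>0,$$
whose hidden layers all have width $d$. The loss $\mathcal L(F)$ is any $C^2$ function, so the dataset is arbitrary. Write $G_\ell=\nabla_{W_\ell}\mathcal L$. Matrix norms are Frobenius norms.

Fix unit vectors $x\in\mathbb R^n$ and $e\in\mathbb R^m$. The *alignment* at hidden layer $\ell$ is the cosine between the forward and backward signals:
$$\zeta_\ell=\frac{h_\ell^\top b_\ell}{\|h_\ell\|\|b_\ell\|},\qquad h_\ell=W_\ell\cdots W_1x,\qquad b_\ell=W_{\ell+1}^\top\cdots W_L^\top e .$$
All $\zeta_\ell$ have the sign of $e^\top Fx$. When $n=m=1$, we take $x=e=1$ and write $f$ for $F$.

The *scalar model* is the case $L=2$, $n=m=1$, $\mathcal L=(f-y)^2$, with $w=W_1$ and $u=W_2^\top$. This is the model of Xu and Ziyin, and $\zeta_1$ is their $\zeta$. For deeper networks they use a ratio of matrix norms instead of $\zeta_\ell$.

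For $L=2$, put $k=n+m$ and
$$\Theta=[W_1,\ W_2^\top]\in\mathbb R^{d\times k},\qquad \mathcal V=\det(\Theta^\top\Theta)^{1/2}.$$
In the scalar model, $\mathcal V$ is the area spanned by $u$ and $w$. With $\Delta=\gamma\mathcal V$, we have the identity
$$\zeta=\frac{f}{\sqrt{f^2+\Delta^2}}.\tag{1}$$
At a given output, more alignment means less area.

**Theorem 1 (first law).** *Let $\dot W_\ell=-\eta_\ell(t)G_\ell$, with piecewise continuous rates $\eta_\ell(t)\ge0$.*

1. **(Two layers)** *If $L=2$, every $k\times k$ minor of $\Theta$ is constant, and so is $\mathcal V$. In the scalar model, every schedule that fits a label $y\neq0$ ends at*
$$\zeta=\frac{y}{\sqrt{y^2+\Delta(0)^2}}.\tag{2}$$
2. **(Completeness)** *Let $H$ be a $C^1$ function of the weights that is conserved for all losses and schedules. If $L=2$ and $d\ge k$, then on matrices $\Theta$ of rank $k$ it is a function of these minors. In all other cases $H$ is constant.*

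**Remark.** For constant rates, (2) can also be extracted from the solution of Xu and Ziyin. It corrects their remark that bringing the two rates closer improves alignment. The final weights depend on the rates, but the angle between them does not.

The law has a similar meaning whenever $n=m$ and $F$ is invertible. If $\vartheta_j$ are the principal angles between the column spaces of $W_1$ and $W_2^\top$, then $\gamma^n\mathcal V=|\det F|\prod_j\tan\vartheta_j$. So the learned map fixes the geometric mean of these tangents.

At depth three, schedules do matter. Take $\gamma=1$, $y=39$, $W_1=(1,0)^\top$, $W_2=I$ and $W_3=(0,1)$. Train $W_2$ until $f=1$, then $W_3$ until $f=5$, and then $W_1$ to convergence. The result has $h_2=(6,9)^\top$ and $b_2=(2,3)^\top$, so $\zeta_2=1$.

### 3.2 Alignment by Other Optimizers

**Definition 1.** A *memoryless optimizer* is a flow
$$\dot W_\ell=-\Phi_\ell(t,F,G_\ell),\tag{3}$$
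where $\Phi_\ell$ and its derivative in $(F,G_\ell)$ are continuous apart from finitely many jumps in $t$. It is *sublinear* if each $\Phi_\ell$ ignores $F$, vanishes at $G=0$, and makes $s\mapsto\langle G,\Phi_\ell(t,sG)\rangle/s$ nonincreasing for $s>0$.

The rules may depend on the data and the width, and may mix neurons in any way. They are fixed before the weights are drawn. Sublinear examples, each with any layer-wise schedule, include:

- gradient flow with any fixed linear preconditioner for each layer;
- the entrywise rule $G/(|G|+\epsilon)$, which is the small-step limit of full-batch Adam and RMSProp (Ma et al., 2022);
- the normalized rule $G/\sqrt{\|G\|^2+\epsilon}$;
- the orthogonalized rule $G(G^\top G+\epsilon I)^{-1/2}$, a regularized form of Muon.

Fix a time $T$. The flow contracts volume in weight space by the factor $e^{-\mathcal C}$, where
$$\mathcal C=\int_0^T\sum_\ell \operatorname{div}_{W_\ell}\Phi_\ell\;dt .$$
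The divergence has one term for each weight. In a linear network, however, it reduces to a divergence in the output space, whose dimension does not grow with the width.

**Proposition 1.** *Let $J_\ell=\partial F/\partial W_\ell$, evaluated at time $t$, and define*
$$V_t(F')=\sum_\ell J_\ell\,\Phi_\ell\big(t,F',J_\ell^\top\nabla\mathcal L(F')\big).$$
*Then $\mathcal C=\int_0^T(\operatorname{div}V_t)(F(t))\,dt$. If $n=m=1$, $\mathcal L=(f-y)^2$, $f(0)\neq y$ and the optimizer is sublinear, then*
$$\mathcal C\le\log\left|\frac{f(0)-y}{f(T)-y}\right| .$$

From now on, the initial weights are independent, with law $\mathcal N(0,\sigma_\ell^2)$ in layer $\ell$. Let $N_\ell$ be the number of weights in that layer. For $0<\delta<1$, define
$$\lambda_\ell=\log\frac{\|W_\ell\|}{\sigma_\ell\sqrt{N_\ell}},\qquad 
\mathcal S=\mathcal C+\log\frac1\delta+c\Big(\log d+\max_\ell|\lambda_\ell(T)|\Big),$$
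where $c$ is a sufficiently large constant depending only on $L,n,m$. The lower bounds below are understood to hold vacuously if the solution does not exist up to time $T$.

**Theorem 2 (second law).** *Let $L=2$ and $d\ge k+2$. For every loss and every memoryless optimizer, with probability at least $1-\delta$,*
$$\mathcal V(T)\ge\mathcal V(0)\,e^{-\mathcal S/(d-k-1)}.$$

Combining this with (1) and Proposition 1 gives the ceiling.

**Corollary 1.** *In the scalar model, the following holds for every sublinear optimizer with probability at least $1-1/d$. If $\max_\ell|\lambda_\ell(T)|=O(\log d)$ and the residual has shrunk by at most a polynomial factor, then*
$$|\zeta(T)|\le\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\frac{|f(T)|}{\sqrt{f(T)^2+\Delta(0)^2}} .$$

The last fraction is exactly what gradient flow achieves from the same weights at the same output. The relative error still tends to zero if the norms and the residual change by factors $e^{o(d)}$.

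Other optimizers can fall well short of the ceiling. Take $\gamma=1/d$, unit variances and $y>0$. Run exact sign descent, $\dot u_i=\operatorname{sign}w_i$ and $\dot w_i=\operatorname{sign}u_i$, until $f=y$. Each $|u_i|-|w_i|$ is conserved. The law of large numbers and the symmetry between the layers give
$$\gamma\|u-w\|^2\ge2-4/\pi-o(1),\qquad \gamma(\|u\|^2-\|w\|^2)\to0 .$$
Hence $\zeta\le y/(y+1-2/\pi)+o(1)$. For large $y$, the deficit $1-\zeta$ is at least of order $1/y$, against $1/y^2$ for gradient flow.

### 3.3 Alignment by Rescaling

At general depth, we measure rescaling by
$$\mathcal R=\sum_{\ell=1}^L\frac{N_\ell}{d}\log\frac{\|W_\ell(T)\|^2}{\|W_\ell(0)\|^2}.$$
For an inner layer with variance $1/d$, the summand is, to first order, the increase of $\|W_\ell\|^2$. Define the *price* of an alignment profile by
$$\mathcal I(\zeta)=\sum_{\ell=1}^{L-1}\log\frac1{1-\zeta_\ell^2}
+2\sum_{\ell=2}^{L-1}\log\frac{\zeta_{\ell-1}^2+\zeta_\ell^2-\zeta_{\ell-1}^2\zeta_\ell^2}{2\zeta_{\ell-1}\zeta_\ell}.\tag{4}$$

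**Theorem 3 (third law).**

1. **(Lower bound)** *Let $L\ge2$ and $d\ge4$. For every loss and every memoryless optimizer, with probability at least $1-\delta$,*
$$\mathcal R\ge\Big(1-\frac3d\Big)\mathcal I(\zeta(T))-\frac{2\mathcal S}{d}.$$
2. **(Attainment)** *Let $L\ge3$, $n=m=1$, $\mathcal L=(f-y)^2$ and $|\log(\gamma\sigma_1\cdots\sigma_L)|=O(\log d)$. Fix $y,\bar r>0$, a profile $z\in(0,1)^{L-1}$, and $0<\varepsilon<\min(y,\bar r)$. For all large $d$ there is a memoryless optimizer, with $T=1$, with the following property. Outside an event of probability $\varepsilon$, every run that starts with $|f-y|<\bar r$ exists up to time $1$, keeps $|f-y|<\bar r$, and satisfies*
$$|f(1)-y|<\varepsilon,\qquad\max_\ell|\zeta_\ell(1)-z_\ell|<\varepsilon,\qquad \mathcal R\le\mathcal I(z)+\varepsilon .$$
*These runs have $\mathcal C=0$ and $\max_\ell|\lambda_\ell(1)|=O(\log d)$.*

The last sentence ensures that the error term of part 1 vanishes on the runs of part 2. So $\mathcal I$ is the exact frontier between alignment and rescaling.

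By the AM–GM inequality, each summand $2\log(\cdot)$ in (4) is at least $\log(1-\zeta_j^2)$, for both $j=\ell-1$ and $j=\ell$. Therefore
$$\mathcal I(\zeta)\ge\max_\ell\log\frac1{1-\zeta_\ell^2},$$
and no layer can be aligned for free. Aligning all layers to a common value $\zeta$ costs
$$\log\frac1{1-\zeta^2}+(L-2)\log\frac{(1-\zeta^2/2)^2}{1-\zeta^2},$$
which grows linearly with the depth.

Some points of the frontier are reached by ordinary training. If $n=m=1$ and only $W_1$ is trained, its component orthogonal to $b_1$ stays fixed. Then
$$\mathcal R=\log\frac{1-\zeta_1(0)^2}{1-\zeta_1(T)^2}\le\mathcal I(\zeta(T)).$$

Part 2 also separates depth three from depth two. With two layers, the output and the alignment determine $\mathcal R$, so the price becomes a ceiling. An inner layer has $d^2$ weights. It can pay the price by growing by a factor $1+O(\log d/d)$, which hardly affects the output, while the outer layers shrink.

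### 3.4 Where does extra alignment come from?

A two-layer algorithm that beats gradient flow in ordinary training must leave the class (3). Weight decay does so by reading the weights directly. A finite gradient step does so more subtly, because each layer is updated with the old value of the other. The next theorem measures this effect.

**Theorem 4.** *Let $L=2$ and $n=m=1$, with any initialization. For gradient descent with arbitrary nonnegative layer-wise step sizes and arbitrary minibatches,*
$$\Delta_T^2\ \ge\ \Delta_0^2-\frac12\sum_{t<T}(f_{t+1}-f_t)^2 .\tag{5}$$
*The constant is sharp. In the scalar model, suppose that $f_0$ and $y$ are bounded, $r=|f_0-y|$ is bounded away from zero, and $\Delta_0\to\infty$. Then some full-batch step sizes keep $|f_t-y|=r$ and reduce $\Delta$ to $O(1)$ in $(1+o(1))\Delta_0^2/(2r^2)$ steps.*

Any alignment beyond (2) is thus paid for by the squared jumps of the output. One large excursion and a long sequence of small oscillations obey the same bound.

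## 4 Phase Diagram

Consider the scalar model as $d\to\infty$, with fixed $y>0$. Following Xu and Ziyin, let $\gamma\propto d^{c_\gamma}$, $\sigma_u^2\propto d^{c_u}$ and $\sigma_w^2\propto d^{c_w}$. Then $\Delta(0)=(1+o(1))\gamma d\sigma_u\sigma_w$ has exponent
$$c_\Delta=c_\gamma+1+\tfrac12(c_u+c_w).$$

**Corollary 2.** *Under every learning-rate schedule that fits the label, the final alignment tends to $0$ if $c_\Delta>0$, to a value in $(0,1)$ if $c_\Delta=0$, and to $1$ if $c_\Delta<0$.*

| scaling | NTK | mean field | Xavier | Kaiming |
|---|---|---|---|---|
| $(c_\gamma,c_u,c_w)$ | $(-\frac12,0,0)$ | $(-1,0,0)$ | $(0,-1,-1)$ | $(0,-1,0)$ |
| $c_\Delta$ | $\frac12$ | $0$ | $0$ | $\frac12$ |
| alignment ceiling | $\Theta(d^{-1/2})$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(d^{-1/2})$ |

Under the NTK and Kaiming scalings, Corollary 1 rules out order-one alignment by the optimizers listed in Section 3.2. Theorem 4 shows that gradient descent with bounded outputs needs $\Omega(d)$ steps to fit the label with order-one alignment. It also shows that $O(d)$ steps followed by gradient flow suffice.

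The learning rates do not enter this diagram, although they do enter the boundary of the kernel phase. For example, take $\gamma=1/d$, unit variances, $\eta_w=d$ and $\eta_u=1$. Theorem 2 of Xu and Ziyin places this model in the kernel phase, yet $\zeta\to y/\sqrt{1+y^2}$. Vanishing alignment and a constant kernel are therefore different properties.

## 5 Conclusion

For memoryless optimizers of wide linear networks, alignment cannot be separated from rescaling. In the scalar model, gradient flow is already asymptotically optimal, and its learning rates do not affect the final alignment. In deeper networks, every profile is attainable at the price (4).

The results have limits. The second and third laws assume Gaussian initialization and a training time fixed in advance. They do not cover optimizers whose memory persists in the continuous-time limit. The optimizer in Theorem 3 establishes sharpness and is not a practical algorithm. Finally, a nonlinear activation lets the gradient of a layer depend on that layer's own weights neuron by neuron, so Proposition 1 fails. How much alignment this makes available remains open.

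## A Theoretical Details

Throughout, $\theta\in\mathbb R^N$ collects all weights, and a hat denotes division by the norm.

### A.1 Proof of Theorem 1

**Part 1.** With $E=\gamma\nabla\mathcal L(F)$, the flow reads
$$\dot\Theta=-\Theta\begin{pmatrix}0&\eta_2E^\top\\ \eta_1E&0\end{pmatrix}.$$
The matrix on the right is traceless, so $\Theta(t)=\Theta(0)g(t)$ with $\det g(t)=1$. This preserves the maximal minors and $\mathcal V$. Equation (2) follows from (1).

**Part 2.** Choose linear losses and train one layer at a time. Then $H$ is invariant under the flow
$$\dot W_\ell=(W_L\cdots W_{\ell+1})^\top E\,(W_{\ell-1}\cdots W_1)^\top\tag{6}$$
for every $\ell$ and every constant matrix $E$. We argue by induction on the depth, for all $n,m$. At depth one, such an $H$ is clearly constant.

At depth two, the flows (6) multiply $\Theta$ on the right by block shears. The matrix units in the two off-diagonal blocks generate $\mathfrak{sl}_k$, so $H$ is $SL_k$-invariant. If $d\ge k$, two matrices of rank $k$ with the same maximal minors lie in one orbit. If $d<k$, all matrices of rank $d$ lie in one orbit, and $H$ is constant by continuity.

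For $L\ge3$, fix inner layers whose product $U\operatorname{diag}(s_i)V^\top$ has distinct positive singular values. Such choices are dense. The flows of the two outer layers act on row $i$ of $[V^\top W_1,\ U^\top W_L^\top]$ through $s_iX$, where $X$ is any matrix unit in an off-diagonal block.

Since $[[X,X^\top],X]=2X$, the generated Lie algebra contains $(s_i^{2j+1}X)_{i\le d}$ for every $j\ge0$. By the Vandermonde determinant, it contains $X$ acting on any single row. Thus $H$ is invariant under a separate copy of $SL_k$ on each row. This group is transitive on nonzero rows, so by continuity $H$ does not depend on $W_1$ or $W_L$.

The matrices $W_L^\top EW_1^\top$ span $\mathbb R^{d\times d}$ as $W_1,W_L,E$ vary. Hence $H$ is invariant under all flows (6) of the inner network, which has depth $L-2$ and $n=m=d$. By induction $H$ is constant, where the depth-two case applies with $k=2d>d$. ∎

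### A.2 Proof of Proposition 1

The output is linear in $W_\ell$, so $J_\ell$ does not depend on $W_\ell$. Since $G_\ell=J_\ell^\top\nabla\mathcal L(F)$, the update $\Phi_\ell$ depends on $W_\ell$ only through $F$. Let $D_\ell$ be the derivative of $F'\mapsto\Phi_\ell(t,F',J_\ell^\top\nabla\mathcal L(F'))$ at $F(t)$. Then
$$\sum_\ell\operatorname{div}_{W_\ell}\Phi_\ell=\sum_\ell\operatorname{tr}(D_\ell J_\ell)=\sum_\ell\operatorname{tr}(J_\ell D_\ell)=\operatorname{div}V_t .$$

For the second claim, put $r=f-y$, so that $G_\ell=2rJ_\ell^\top$. Points with $r=0$ are stationary, so $r(t)\ne0$ by uniqueness. Differentiating the sublinearity condition at $s=1$ gives $\langle G,D_G\Phi_\ell\,G\rangle\le\langle G,\Phi_\ell\rangle$. Therefore
$$\operatorname{div}V_t=\frac1{2r^2}\sum_\ell\langle G_\ell,D_G\Phi_\ell\,G_\ell\rangle\le\frac1{2r^2}\sum_\ell\langle G_\ell,\Phi_\ell\rangle=-\frac{d}{dt}\log|r| .$$
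Integrating proves the claim. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let $p$ be the initial density and $q$ any probability density. With probability at least $1-\delta$,*
$$\log q(\theta(T))-\log p(\theta(0))\le\mathcal C+\log(1/\delta).$$

*Proof.* Let $\mathcal U$ be the open set of initial weights whose solutions exist up to time $T$. On $\mathcal U$ the flow map is injective and $C^1$. Its Jacobian determinant is $e^{-\mathcal C}$, by Liouville's formula. Changing variables gives
$$\mathbb E\left[\mathbf 1_{\mathcal U}\frac{q(\theta(T))\,e^{-\mathcal C}}{p(\theta(0))}\right]\le\int q=1 .$$
Now apply Markov's inequality. ∎

Divide each layer by $\sigma_\ell$. This changes neither $\mathcal C$ nor $\mathcal V(T)/\mathcal V(0)$.

Let $S=\Theta^\top\Theta/d$. The image of Lebesgue measure under $\Theta\mapsto S$ is proportional to $(\det S)^{(d-k-1)/2}dS$ (Muirhead, 1982, Chapters 2–3). So there is a constant $c_{d,k}$ such that every probability density $\pi$ on positive definite matrices gives a probability density
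$$q_\pi(\Theta)=c_{d,k}\,\pi(S)\,\mathcal V^{-(d-k-1)} .$$
The Gaussian density is $q_{\pi_0}$, where $\pi_0$ is the Wishart density
$$\pi_0(S)=\frac{(d/2)^{dk/2}}{\Gamma_k(d/2)}(\det S)^{(d-k-1)/2}e^{-d\operatorname{tr}S/2}.$$
Its maximum is at $S=\frac{d-k-1}{d}I$, and is $O(d^{k(k+1)/4})$ by Stirling's formula.

Choose $\pi(S)\propto(1+\operatorname{tr}S)^{-k^2}$, which is integrable because $k\ge2$. Lemma 1 gives
$$(d-k-1)\log\frac{\mathcal V(0)}{\mathcal V(T)}\le\mathcal C+\log\frac1\delta+\log\frac{\pi_0(S(0))}{\pi(S(T))}.$$
Since $\operatorname{tr}S=ne^{2\lambda_1}+me^{2\lambda_2}$, the right side is at most $\mathcal S$. ∎

### A.4 Proof of Theorem 3, Part 1

We first find the exact law of the alignment profile of a random network. For $2\le\ell\le L-1$, put
$$\rho_\ell=\zeta_{\ell-1}^2\,\frac{1-\zeta_\ell^2}{\zeta_\ell^2},\qquad \beta_\ell=\frac{\rho_\ell}{1+\rho_\ell}.$$
Substitution in (4) gives
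$$e^{-\mathcal I}=(1-\zeta_1^2)\prod_{\ell=2}^{L-1}4\beta_\ell(1-\beta_\ell).\tag{7}$$

**Lemma 2.** *At initialization, $\zeta_1,\beta_2,\dots,\beta_{L-1}$ are independent. Their joint density on $(-1,1)\times(0,1)^{L-2}$ is*
$$Z_d\,e^{-\frac{d-3}2\mathcal I}\prod_{\ell=2}^{L-1}\sqrt{1-\beta_\ell},\qquad Z_d=\Theta(d^{(L-1)/2}).$$

*Proof.* We may take unit variances. For $L=2$, $\zeta_1$ is the cosine of two independent isotropic vectors. Its density is proportional to $(1-\zeta_1^2)^{(d-3)/2}$.

For $L\ge3$, condition on all layers except $W=W_{L-1}$, and write $b=b_{L-1}$ and $h=h_{L-2}$. The vectors
$$\xi=W^\top\hat b,\qquad v=(I-\hat b\hat b^\top)W\hat h$$
are independent standard Gaussians in $\mathbb R^d$ and $b^\perp$. Hence $\hat\xi$, $\|\xi\|$ and $\|v\|$ are independent of one another and of the other layers.

The profile $(\zeta_1,\dots,\zeta_{L-2})$ is that of a Gaussian network of depth $L-1$ with last layer $\xi^\top$. It depends on $\xi$ only through $\hat\xi$. Moreover,
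$$\frac{1-\zeta_{L-1}^2}{\zeta_{L-1}^2}=\frac{\|v\|^2}{(\xi^\top\hat h)^2}=\frac{\|v\|^2}{\|\xi\|^2\zeta_{L-2}^2}.$$
So $\beta_{L-1}=\|v\|^2/(\|v\|^2+\|\xi\|^2)$ is independent of the earlier profile, and has law $\mathrm{Beta}(\frac{d-1}2,\frac d2)$. Induction and (7) give the density. By Stirling's formula, each of its $L-1$ normalizing factors is $\Theta(\sqrt d)$. ∎

Now use polar coordinates $(\lambda_\ell,\hat W_\ell)$ in each layer. Let $\nu$ be the uniform probability measure on the directions. Lebesgue measure becomes
$$c_d\,e^{d\mathcal E/2}\,\mathrm d\lambda\,\nu(\mathrm d\hat W),\qquad \mathcal E=\frac2d\sum_\ell N_\ell\lambda_\ell ,\tag{8}$$
and $\mathcal R=\mathcal E(T)-\mathcal E(0)$. The profile depends only on the directions.

With respect to $\mathrm d\lambda\,\nu(\mathrm d\hat W)$, the initial law has density at most $\prod_\ell\sqrt{N_\ell}$. This holds because the logarithm of a $\chi_N$ variable has density at most $\sqrt{N/\pi}$. With respect to the same measure, let the comparison law have density
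$$\frac{e^{\frac{d-3}2\mathcal I}}{\int e^{\frac{d-3}2\mathcal I}\mathrm d\nu}\prod_\ell\tfrac12e^{-|\lambda_\ell|}.$$
The denominator is at most $2Z_d$, by Lemma 2. Converting both laws to Lebesgue densities $p$ and $q$ with (8), we obtain
$$\log q(\theta(T))-\log p(\theta(0))\ge\frac{d-3}2\mathcal I(\zeta(T))-\frac d2\mathcal R-c\Big(\log d+\max_\ell|\lambda_\ell(T)|\Big).$$
Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3, Part 2

We show that memoryless optimizers can imitate every incompressible flow. It then suffices to compare the volumes of the initial and target sets.

Call the vector fields $(\partial_\alpha f)^j\partial_\beta$ *elementary*, where $j\ge0$ and $\alpha,\beta$ index weights of the same layer. They are divergence-free, because $\partial_\alpha f$ does not depend on that layer.

Call a smooth field $X$ *realizable* if it has the following property. Take any compact set, any time interval on which the flow of $X$ from that set exists, and any tolerance. Then a single finite concatenation of elementary flows, run forward or backward, stays within the tolerance of each trajectory and ends within the tolerance of its endpoint.

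**Lemma 3.** *Every smooth divergence-free field on $\mathbb R^N$ is realizable.*

*Proof.* The Lie–Trotter product formulas for sums and commutators converge uniformly on compact sets, and their intermediate points approach the limiting trajectories. So the realizable fields form a Lie algebra $\mathfrak g$. By Grönwall's inequality, $\mathfrak g$ is closed under $C^1$ convergence on compact sets.

Taking $j=0$ shows that $\mathfrak g$ contains the constant fields. It is therefore closed under differentiation of coefficients.

Let $\mu$ and $\beta$ be weights in different layers. Choose a path from input to output through $\mu$, and let $\alpha$ be its edge in the layer of $\beta$. Differentiate $(\partial_\alpha f)^j$ exactly $j$ times in each of the other $L-2$ edges of the path. Whenever $P$ is affine in a variable $s$, we have $\partial_s^jP^j=j!(\partial_sP)^j$. Also, the derivative of $f$ in all edges of the path except $\mu$ is $\gamma\theta_\mu$. It follows that
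$$\theta_\mu^j\,\partial_\beta\in\mathfrak g\qquad\text{for all }j\ge0 .$$

The fields with $j=1$ generate $\mathfrak{sl}_N$. Hence the homogeneous polynomial fields of degree $j$ in $\mathfrak g$ form an $SL_N$-invariant space. This space contains every shear $(a^\top\theta)^jv$ with $a^\top v=0$. Such shears span the divergence-free homogeneous fields of degree $j$ (Andersén, 1990); equivalently, the latter form an irreducible representation of $SL_N$.

Finally, every smooth divergence-free field has the form $X_i=\sum_j\partial_jA_{ij}$ with $A$ antisymmetric. Approximating $A$ by polynomials in $C^2$ on compact sets proves the lemma. ∎

**Lemma 4.** *Let $\Omega\subset\mathbb R^N$ be open and connected, with $N\ge2$. Let $A_j\subset\Omega$ be finitely many disjoint compact sets, and let $B_j\subset\Omega$ be disjoint open sets with $\operatorname{vol}B_j>\operatorname{vol}A_j$. Then some finite concatenation of smooth divergence-free flows, compactly supported in $\Omega$, carries each $A_j$ into $B_j$ apart from an arbitrarily small volume.*

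*Proof.* In a sufficiently fine grid, no cube meets two of the $A_j$. We can assign to the cubes meeting $A_j$ distinct cubes in a fixed compact subset of $B_j$. All these cubes lie in one finite, face-connected family of cubes in $\Omega$. The assignment extends to a permutation of that family, which is a product of swaps of adjacent cubes. It suffices to realize one swap up to a small volume.

Two adjacent cubes form a box. After scaling, its first two coordinates range over $[-1,1]\times[-\frac12,\frac12]$. The level curves of $H=(1-x_1^2)(1-4x_2^2)$ with $0<H<1$ are closed and centrally symmetric.

Take the Hamiltonian field of $H$ in these coordinates, and multiply it by half the period of the level curve. Its time-one map is $(x_1,x_2)\mapsto(-x_1,-x_2)$, which swaps the cubes. Cut the field off near $H=0$, near $H=1$, and near the boundary in the remaining coordinates. All multipliers are constant along trajectories, so the field stays divergence-free. The cutoffs affect an arbitrarily small volume. ∎

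**The initial sets.** Let $\Omega_\pm=\{0<\pm(f-y)<\bar r\}$. These open sets are connected. Indeed, the set of $(W_1,\dots,W_{L-1})$ with $h_{L-1}\neq0$ is connected for $d\ge2$, by induction on the layers. Over this set, the admissible $W_L$ form a nonempty slab, and the resulting subset is dense in $\Omega_\pm$.

Put $\eta=\varepsilon/4$. At initialization, $\lambda_\ell=O_P(N_\ell^{-1/2})$, so $\mathcal E(0)$ is bounded in probability. We can therefore choose compact sets
$$A_j^\pm\subset\Omega_\pm\cap\big\{\max_\ell|\lambda_\ell|\le1,\ \ j\eta\le\mathcal E<(j+1)\eta\big\},\qquad|j|\le j_0,$$
with $j_0$ independent of $d$, which cover $\Omega_+\cup\Omega_-$ up to probability $\varepsilon/2$. By (8),
$$\operatorname{vol}A_j^\pm\le c_d\,2^Le^{d(j+1)\eta/2}.\tag{9}$$

**The target sets.** For a large constant $K$, let $B_j^\pm\subset\Omega_\pm$ be the open set defined by
$$0<\pm(f-y)<\varepsilon,\qquad\max_\ell|\zeta_\ell-z_\ell|<\varepsilon,\qquad\max_\ell|\lambda_\ell|<K\log d,$$
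$$(j+3)\eta<\mathcal E-\mathcal I(z)<(j+4)\eta .$$
These sets are disjoint. We bound their volumes from below.

Choose a small fixed neighborhood of $z$ on which the profile condition holds and every $\zeta_\ell>z_\ell/2$. By Lemma 2, the directions with profile in this neighborhood have $\nu$-measure at least $2e^{-d(\mathcal I(z)+\eta)/2}$ for large $d$.

For an inner layer, the event $\|\hat W_\ell\hat h_{\ell-1}\|<d^{-2}$ has probability at most
$$\mathbb P(\chi_d<1)+\mathbb P(\chi_{d^2}>d^2)=e^{-\Omega(d\log d)}.$$
Discarding these events leaves measure at least $e^{-d(\mathcal I(z)+\eta)/2}$. Now
$$f=\gamma\,\zeta_{L-1}\prod_{\ell=1}^L\|W_\ell\|\prod_{\ell=2}^{L-1}\|\hat W_\ell\hat h_{\ell-1}\| .$$
For each remaining direction, this gives $\log f=\sum_\ell\lambda_\ell+\kappa$, where $\kappa=O(\log d)$ does not depend on $\lambda$.

Thus the conditions on $f$ and $\mathcal E$ place the two linear forms
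$$\sum_{\ell=1}^L\lambda_\ell,\qquad 2(\lambda_1+\lambda_L)+2d\sum_{\ell=2}^{L-1}\lambda_\ell$$
in intervals of fixed length, centered at $O(\log d)$ and $O(1)$ respectively. Because $L\ge3$, both centers are attained with $\lambda_1=O(\log d)$, $\lambda_2=O(\log d/d)$ and all other coordinates zero. A cube of side proportional to $1/d$ around this point is admissible. Hence (8) gives
$$\operatorname{vol}B_j^\pm\ge c_d\,d^{-O(1)}e^{d(j+2)\eta/2},$$
which exceeds (9) for large $d$.

**The optimizer.** Apply Lemma 4 in $\Omega_+$ and in $\Omega_-$. The initial density is bounded. So, after discarding further probability at most $\varepsilon/2$, compact subsets of the $A_j^\pm$ are carried into the $B_j^\pm$.

By Lemma 3, a concatenation of elementary flows does the same, with trajectories confined to a compact subset of $\Omega_+\cup\Omega_-$. Rescale its duration to one. On that compact set,
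$$\nabla_{W_\ell}f=\frac{G_\ell}{2(f-y)} .$$
Each elementary field therefore agrees there with a rule of the form (3), cut off smoothly near $f=y$. It is divergence-free along these trajectories, so $\mathcal C=0$.

Finally, $\mathcal R=\mathcal E(1)-\mathcal E(0)\le\mathcal I(z)+4\eta$. The other claims hold by the definition of $B_j^\pm$. ∎

### A.6 Proof of Theorem 4

A step has the form $u'=u+aw$, $w'=w+bu$, with $ab\ge0$. Put $\tau=\sqrt{ab}$ and $M=\gamma\|u\|\|w\|=\sqrt{f^2+\Delta^2}$. Then
$$\Delta'=|1-\tau^2|\,\Delta,\qquad f'-f=\gamma\big(a\|w\|^2+b\|u\|^2\big)+\tau^2f .$$
The same factor $1-\tau^2$ contracts the imbalance in Beneventano and Woodworth (2025).

If $\tau^2\ge2$, then $\Delta'\ge\Delta$. Otherwise, the AM–GM and Cauchy–Schwarz inequalities give
$$|f'-f|\ge\tau\big(2M-\tau|f|\big)\ge\tau\sqrt{4-\tau^2}\,\Delta .$$
Therefore
$$\Delta^2-\Delta'^2=\tau^2(2-\tau^2)\Delta^2\le\tfrac12(f'-f)^2 .$$
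Summing over the steps proves (5).

For sharpness, choose the ratio of the step sizes so that $a\|w\|^2=b\|u\|^2$. Then
$$f'-f=2\tau M\operatorname{sign}(y-f)+\tau^2f .$$
While $\Delta$ exceeds a large constant, some $\tau=(r/\Delta)(1+O(\Delta^{-2}))$ makes $f'-y=y-f$. This step lowers $\Delta^2$ by $2r^2(1+O(\Delta^{-2}))$. Summing these decrements until $\Delta$ falls below that constant gives the stated number of steps. ∎
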